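# On the Exact Byzantine Error of Distillation-Based Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distillation-based Federated Learning (FL), a server learns from the class probabilities that clients report on a public dataset. Roux, Zimmer and Pokutta proved that if an $\alpha$-fraction of the clients is byzantine, training on the mean report leaves a squared gradient norm of at most $2C^2\alpha^2$ on the honest objective. We determine exactly the smallest such error that any server can guarantee, for every number of clients, byzantine clients and classes. It is always below $2C^2\alpha^2$. We then show that an error of order $\alpha^2$ is forced only by samples on which the honest ensemble is unsure. If these make up a fraction $\theta$ of the dataset, the error drops to $2C^2(\frac{\alpha}{1-\alpha})^2\theta^2$, and this is exactly optimal for $\theta\le 1/2$. Our defences use only the mean report, while our lower bounds hold for servers that see every individual report.

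## 1 Introduction

Federated Learning trains a shared model on data that stays with the clients. In Federated Averaging (FedAVG) the clients upload parameters, and one byzantine client can move their average anywhere. In FedDistill they upload predictions on an unlabeled public dataset, and the server fits these by Knowledge Distillation (KD). Predictions are probability vectors, so each client has bounded influence.

Roux et al. (2025) turned this observation into a theorem. At a stationary point of the distillation objective, the honest objective has squared gradient norm at most $2C^2\alpha^2$, where $C$ bounds the Jacobian of the model. Stochastic Gradient Descent (SGD) reaches this error floor up to a constant factor. Their theorem leaves two questions open: what is the best possible floor, and when can the server avoid paying $\alpha^2$ at all?

We answer both by exploiting that byzantine clients can add probability mass to a class but cannot subtract it. The mean report therefore confines the honest mean to an explicit polytope, whose geometry determines the error. With $\beta=\alpha/(1-\alpha)$ and $c$ classes, our results are the following.

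1. We show that the optimal worst-case floor is exactly $C^2\beta^2R^2$, where $R$ is an explicit function of $\min\{c,1/\alpha\}$. The main step is to find the largest possible radius of a capped simplex.
2. We give a defence with floor $2C^2\beta^2\theta^2$, where $\theta\in[0,1]$ measures the ambiguity of the honest mean and need not be known. For cross-entropy, this is at most $2C^2(F^*)^2/\log^2(1/\beta)$, where $F^*$ is the optimal honest loss.
3. We construct attacks that match the first bound for all parameters, and the second for $\theta\le1/2$, against arbitrary randomized servers.
4. We combine the two defences into one whose floor never exceeds $2C^2\alpha^2$ and is $\mathcal O(C^2(\alpha^2\theta^2+\alpha^4))$. The term $\alpha^4$ is necessary for any such method.

**Outline.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the main result, and Section 5 describes the attacks and defences. Appendix A contains the formal statements and proofs.

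## 2 Related Work

**KD in FL.** Federated training through predictions on public data was developed by Li & Wang (2019) and Chang et al. (2019), among others. Itahara et al. (2023) sharpen the mean prediction with a temperature and report empirical gains in robustness. Our second defence shares the idea of sharpening, but uses a different map.

**Byzantine FedAVG.** Robust aggregation rules are usually analyzed under one of two criteria. The first bounds the error by a multiple of the honest diameter. With $f$ byzantine clients out of $N$, this multiple is at least $f/(N-f)$ (Farhadkhani et al., 2022). The second bounds the squared error by a multiple of the honest variance, and this multiple is at least $f/(N-2f)$ (Allouah et al., 2023). Recent work sharpens the coefficients (Bareilles et al., 2026), computes them for sign vectors (Paz et al., 2026), and gives tight analyses of robust SGD (Ruan et al., 2026).

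A FedDistill server with access to individual reports could run these rules. In the worst case, every rule meeting either criterion has floor at least $2C^2\beta^2$, more than twice ours. At ambiguity $\theta$, the two criteria certify no better than order $C^2\alpha^2$ and $C^2\alpha^2\theta$, against our $C^2\alpha^2\theta^2$. Both comparisons are proved in Appendix A.3.

**Byzantine FedDistill.** The closest work is Roux et al. (2025, Theorems 1 and 3). To our knowledge, theirs is the best stationarity guarantee that makes no assumption on the honest predictions. Later work studies attacks and defences for language models empirically (Ghoflsaz Ghinani & Sadredini, 2026).

**Robust estimation.** Bateni & Dalalyan (2020) obtain minimax rates, up to constants, for contaminated estimation on the simplex. Estimating by the center of the set of consistent answers is the classical principle of optimal recovery (Micchelli & Rivlin, 1977). Lower bounds from indistinguishable contaminations are also standard (Chen et al., 2016). Our proofs use the greedy description of vertices (Edmonds, 1970), the linearization behind the inequality of Bhatia & Davis (2000), and the SGD argument of Khaled & Richtárik (2023).

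## 3 Preliminaries

There are $N$ clients, split into an honest set $\mathcal H$ and a byzantine set $\mathcal B$ of size $f=\alpha N$, where $0<\alpha<1/2$. For each of the $n$ samples $x\in\mathcal D_{\rm pub}$, client $i$ reports a vector $Y_i(x)$ in the probability simplex $\Delta_c$, with $c\ge2$. The byzantine clients may collude and may see all honest reports. The means over all, honest and byzantine clients satisfy
$$\bar Y(x)=(1-\alpha)\bar Y_{\mathcal H}(x)+\alpha\bar Y_{\mathcal B}(x).\tag{1}$$
We write $\beta=\alpha/(1-\alpha)$ and $t_+=\max\{t,0\}$, and denote one-hot vectors by $e_j$. Vector norms are Euclidean and matrix norms are operator norms.

The server has a differentiable model $h(x,w)\in\Delta_c$. It wants a stationary point of the honest objective $F$, but can only train on labels $\hat Y$ that it computes itself:
$$F(w)=\frac1n\sum_x\mathcal L(h(x,w),\bar Y_{\mathcal H}(x)),\qquad \hat F(w)=\frac1n\sum_x\mathcal L(h(x,w),\hat Y(x)).$$
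Vanilla FedDistill takes $\hat Y=\bar Y$. We put $F^*=\inf_wF(w)$.

As in Roux et al. (2025), the loss is one of the following.

- The Mean-Squared Error (MSE) $\frac12\|h-y\|^2$. Here $J(x,w)$ denotes the Jacobian of $h$ in $w$.
- The Cross-Entropy Loss (CEL) $-\sum_jy_j\log h_j$, with $h=\operatorname{softmax}(\Phi)$. Here $J(x,w)$ denotes the Jacobian of the logits $\Phi$.

The constant $C$ bounds $\max_x\|J(x,w)\|$.

**What the server knows.** Unlike the plain mean, our defences take $\alpha$ as an input. An upper bound on the true fraction suffices, because (1) then still holds for some $\bar Y_{\mathcal B}(x)\in\Delta_c$, and the defences use nothing else.

## 4 The Byzantine Setting

**The threat vector lies in a capped simplex.** For $a\in\mathbb R^c_{\ge0}$, let
$$Q(a)=\{b\in\Delta_c:\ b_j\le a_j\text{ for all }j\}.$$
Both terms on the right of (1) are nonnegative, so
$$\bar Y_{\mathcal B}(x)\in Q\big(\bar Y(x)/\alpha\big),\qquad \bar Y_{\mathcal H}(x)\in Q\big(\bar Y(x)/(1-\alpha)\big).\tag{2}$$
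After truncation at one, the caps of the first set sum to at most $\min\{c,1/\alpha\}$. For real $m\ge2$, define
$$R(m)^2=1-\frac1k+\frac{(1-ks)^2}{k(k+1)},\qquad k=\lfloor m\rfloor,\quad s=\min\Big\{k+1-m,\ \frac1k\Big\}.\tag{3}$$
We will show that $R(m)$ is the largest radius of a capped simplex with total cap at most $m$. The function is a staircase: it is constant on $[k,k+1-1/k]$ and then rises to its next level. Throughout, $R=R(\min\{c,1/\alpha\})$.

**The ambiguity of the honest mean.** If the honest mean is nearly one-hot, byzantine mass is easy to recognize. We quantify this by
$$u(x)=1-\max_j\bar Y_{\mathcal H}(x)_j,\qquad \tau=\min\{\beta,1-\beta\},\qquad\theta=\frac1n\sum_x\min\Big\{1,\frac{u(x)}\tau\Big\}.$$
Thus $\theta$ is a soft count of the fraction of ambiguous samples. It does not depend on the attack.

**Theorem 1 (Informal).** *From $\bar Y$ alone, the server can compute labels for which every stationary point $\tilde w$ of $\hat F$ satisfies*
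$$\|\nabla F(\tilde w)\|^2\le C^2\beta^2R^2<2C^2\alpha^2,$$
*and labels for which every stationary point satisfies*
$$\|\nabla F(\tilde w)\|^2\le2C^2\beta^2\theta^2.$$
*SGD approaches these floors with no loss in the constant. No server can improve the first bound for any $N,f,c$, or the second for $\theta\le1/2$.*

The first bound takes a simple form in several regimes.

| Regime | Optimal floor | Roux et al. (2025) |
|---|---|---|
| $c=2$, or $\alpha\ge2/5$ | $C^2\beta^2/2$ | $2C^2\alpha^2$ |
| $\alpha\le1/c$ | $C^2\beta^2(1-1/c)$ | $2C^2\alpha^2$ |
| $1/\alpha\in\{3,\dots,c\}$ | $C^2\alpha^2/(1-\alpha)$ | $2C^2\alpha^2$ |

In the worst case only a constant factor can be gained, and the first bound gains all of it. The second bound gains an unbounded factor as $\theta\to0$. Both require changing the labels, since vanilla FedDistill can suffer the full $2C^2\alpha^2$ even at $\theta=0$ (Appendix A.3).

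## 5 Optimal Attacks and Defences for KD-based FL

### 5.1 Attacking FedDistill: Indistinguishable Groups

Our attacks produce one family of reports that is consistent with several choices of $\mathcal B$. In the first, $k$ groups of $f$ clients vote for $k$ different classes, and any group could be the byzantine one. The leftover clients vote for a further class. To account for all $f$ attackers, they must be joined by members of another group. This makes the problem harder only when the leftover group is almost full, which explains the plateaus in (3).

In the second attack, two groups dissent from the majority on disjoint sets of samples. The server cannot tell which dissent is honest.

### 5.2 Defending FedDistill: Centering & Sharpening

*Centering* estimates the byzantine mean by a central point of the first set in (2) and subtracts it. *Sharpening* concentrates the label on the two leading classes and projects it onto the second set in (2).

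> **Algorithm 1: Relabeling a sample $x$**
>
> **Input:** the mean $p=\bar Y(x)$, the fraction $\alpha$, and a weight $\gamma\in[0,1]$.
>
> 1. *Centering.* Compute the point $z\in Q(p/\alpha)$ given by Lemma 3 with $m=\min\{c,1/\alpha\}$. Set $Y^{\rm cen}=(p-\alpha z)/(1-\alpha)$.
> 2. *Sharpening.* Set $v=p/(1-\alpha)$ and number the classes so that $v_1\ge v_2\ge\cdots$. Let $t=\min\{1,\ v_1-\beta+\frac\beta\tau(1-v_2)\}$. Let $Y^{\rm sh}$ be the Euclidean projection of $te_1+(1-t)e_2$ onto $Q(v)$.
>
> **Output:** $\hat Y(x)=\gamma Y^{\rm cen}+(1-\gamma)Y^{\rm sh}$.

The algorithm runs once per sample before distillation, in time polynomial in $c$. It needs neither the model nor the individual reports, so it also applies when the server is shown only the sum of the reports.

## 6 Discussion

The mean report carries enough information for optimal resilience, both in the worst case and at every ambiguity $\theta\le1/2$. For $1/2<\theta<1$ and even $n$, our results place the optimal floor between $C^2\beta^2/2$ and $C^2\beta^2R^2$. These values agree if $c=2$ or $\alpha\ge2/5$. Otherwise they differ by a factor below two, and we do not know the exact value.

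Like the theorem we improve, our results concern one distillation step with arbitrary honest predictions. They bound the error under the worst attack, and relabeling can introduce a bias when nobody attacks. We have not studied its effect on test accuracy over several communication rounds.

## A Theoretical Results

### A.1 Upper Bounds on the Byzantine Error

Lemma 2, due to Roux et al. (2025), reduces gradient error to label error. Lemmas 3 and 4 bound the label error of the two defences, and Theorem 5 combines them.

**Lemma 2.** *For both losses and every $y\in\Delta_c$, we have $\nabla_w\mathcal L(h(x,w),y)=J(x,w)^\top(h(x,w)-y)$.*

*Proof.* The gradient of the MSE in $h$ is $h-y$. The CEL equals $\log\sum_j\exp(\Phi_j)-\langle y,\Phi\rangle$, whose gradient in $\Phi$ is $h-y$. Apply the chain rule. ∎

With $k\ge2$ and $s$ as in (3), put
$$\lambda=\frac{1+s}{k+1},\qquad\delta=\lambda-s=\frac{1-ks}{k+1}.$$
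Then $0<s\le\lambda\le1/2$ and $k\lambda+\delta=1$. Expanding the squares gives
$$R(m)^2=1-\frac{(1+s)^2}{k+1}+s^2=1-2\lambda+k\lambda^2+\delta^2.\tag{4}$$

**Lemma 3 (Radius of a capped simplex).** *Let $m\ge2$. Suppose that $Q(a)\neq\emptyset$ and $\sum_j\min\{a_j,1\}\le m$. Then one can compute in polynomial time a point $z\in Q(a)$ with $\|b-z\|\le R(m)$ for all $b\in Q(a)$.*

*Proof.* Truncate the caps at one. Since $m\le k+1-s$, we can append coordinates with caps in $[0,1]$ so that there are at least $k+2$ coordinates and $\sum_ja_j=k+1-s$. This only enlarges the set. It suffices to find any point $z$ within distance $R(m)$ of the whole enlarged set: projecting $z$ onto the original convex set does not increase its distance to any point of that set.

Sort the caps in nonincreasing order. Put $d_j=1-a_j$ and $\eta=\sum_{j>k+1}a_j$, so that
$$\sum_{j\le k+1}d_j=s+\eta.\tag{5}$$
For a probability vector $b$, let $P(b)=\sum_{i<j}b_ib_j=\frac12\sum_jb_j(1-b_j)$. Then
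$$\|b-z\|^2=1-2\big(P(b)+\langle z,b\rangle\big)+\|z\|^2.\tag{6}$$
By (4), the following two conditions are therefore sufficient:
$$\text{(A)}\quad P(b)+\langle z,b\rangle\ge\lambda\ \text{ for all }b\in Q(a),\qquad\qquad\text{(B)}\quad\|z\|^2\le k\lambda^2+\delta^2.$$

**Case 1: $\eta\le s$.** We construct $z$ supported on $\{1,\dots,k+1\}$. Merge all later coordinates into one coordinate, indexed by $0$, with cap $\eta$. For such $z$, merging does not decrease $\|b-z\|$, so it suffices to treat the merged set.

*Reduction to two families of caps.* Let $I=\{j\in\{1,\dots,k+1\}:d_j\ge\eta\}$. Let $\Pi$ be the polytope of pairs $(d',\eta')\in\mathbb R^{k+1}_{\ge0}\times[0,s]$ with
$$\sum_jd'_j=s+\eta',\qquad d'_j\ge\eta'\ \ (j\in I),\qquad d'_j\le\eta'\ \ (j\notin I).$$
It contains $(d,\eta)$. Each of its points defines caps $a'_0=\eta'$ and $a'_j=1-d'_j\ge0$.

For an index set $S$, write $a'(S)=\sum_{j\in S}a'_j$. The quantity $a'(S)-1$ has a constant weak sign on $\Pi$:

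- If $|S|\le1$, then $a'(S)\le1$.
- If $S$ contains two nonzero indices, then $a'(S)\ge2-2s\ge1$.
- If $S=\{0,j\}$, then $a'(S)-1=\eta'-d'_j$, whose sign is fixed by $I$.

Hence $\min\{1,a'(S)\}$ is affine on $\Pi$.

At a vertex of a capped simplex, all but at most one of the coordinates equal zero or their cap. The vertex is thus obtained by filling the coordinates in some order until the mass reaches one. For a fixed order, coordinate $j$ of this greedy point is
$$\min\{1,a'(S\cup\{j\})\}-\min\{1,a'(S)\},$$
where $S$ is the set of predecessors of $j$. So the greedy point is an affine function on $\Pi$.

Write $(d,\eta)$ as a convex combination of vertices of $\Pi$, with weights $\omega_l$ and associated caps $a^l$. This takes polynomial time by the constructive form of Carathéodory's theorem. Every vertex of $Q(a)$ then equals $\sum_l\omega_lb^l$ for some $b^l\in Q(a^l)$. If $z^l$ is a valid center for $Q(a^l)$, then $\sum_l\omega_lz^l$ is valid for $Q(a)$ by convexity of the norm. We may therefore assume that $(d,\eta)$ is a vertex of $\Pi$.

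At a vertex, at most one $d_j$ lies outside $\{0,\eta\}$, since two such entries could be perturbed in opposite directions. If $0<\eta<s$, there is no such entry. Otherwise we could perturb $\eta$, together with all entries equal to it, in either direction and restore (5) with the exceptional entry. If $\eta=s$, then (5) forces every entry into $\{0,s,2s\}$. If $\eta=0$, exactly one entry is nonzero. Only the following two families remain.

*Family 1: $d=(s+\eta)e_j$ for some $j$.* Set $z_0=0$, $z_j=\delta$, and $z_i=\lambda$ for the other $k$ indices. Then (B) holds with equality. For $b\in Q(a)$ we have $1-b_0\ge1-s\ge\lambda$ and $b_0+b_j\le1-s$. Hence
$$P(b)\ge b_0(1-b_0)+b_j(1-b_0-b_j)\ge\lambda b_0+sb_j=\lambda-\langle z,b\rangle,$$
which is (A).

*Family 2: $d$ equals $\eta$ on a set $A$ of size $r\ge2$ and vanishes elsewhere, and $(r-1)\eta=s$.* Put
$$W=r+(k+1-r)(1-\eta)^2,\qquad\mu=\frac{1+s}W.$$
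Since $2\le W\le k+1$, we have $\eta\le\lambda\le\mu\le1$. Set $z_0=0$, $z_j=\mu-\eta$ for $j\in A$, and $z_j=(1-\eta)\mu$ otherwise. Then $z_j\ge\mu-\eta\ge0$ for all $j\ne0$.

All caps are at least $\eta$. Each greedy point is therefore either $e_j$ with $j\notin A\cup\{0\}$, or $(1-\eta)e_j+\eta e_i$ with $j\ne0$ and $i\neq j$. In the first case, $P(b)+\langle z,b\rangle=(1-\eta)\mu$. In the second,
$$P(b)+\langle z,b\rangle\ge\eta(1-\eta)+(1-\eta)(\mu-\eta)=(1-\eta)\mu.$$
By (6) and convexity, every $b\in Q(a)$ satisfies
$$\|b-z\|^2\le1-2(1-\eta+r\eta)\mu+W\mu^2+r\eta^2=1-\frac{(1+s)^2}W+r\eta^2.$$

If $r\ge3$, then $r\eta^2\le(r-1)^2\eta^2=s^2$, and the bound is at most $R(m)^2$ by (4).

If $r=2$, then $\eta=s$ and $k+1-W=(k-1)s(2-s)$. By (4), what we need is
$$(1+s)^2(2-s)(k-1)\ge s(k+1)W.$$
For $k\ge3$, this follows from $1+s\ge s(k+1)$ and $(1+s)(2-s)(k-1)\ge2(k-1)\ge k+1\ge W$. For $k=2$, the left side minus the right side equals $2(1-2s)(1-s+s^2)\ge0$.

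**Case 2: $\eta>s$.** Let $y_j=(\lambda-d_j/2)_+$. This sequence is nonincreasing and lies in $[0,\lambda]$. Since $P(b)\ge\frac12\sum_jb_jd_j$ on $Q(a)$, the vector $y$ satisfies (A).

Any vector with entries in $[0,\lambda]$ and sum at most $k\lambda+\delta$ satisfies (B), because its squared norm is maximized at $(\lambda,\dots,\lambda,\delta,0,\dots,0)$. Let $\nu$ be the number of positive entries of $y$. If $\nu\le k$, we can thus take $z=y$. If $\nu\ge k+1$, then (5) gives
$$\sum_{j\le k+1}y_j=(k+1)\lambda-\frac{s+\eta}2\le k\lambda+\delta,\tag{7}$$
which settles $\nu=k+1$. Each positive entry equals $a_j/2-(1/2-\lambda)$, so for $\nu\ge k+2$,
$$\sum_jy_j\le\frac{k+1-s}2-(k+2)\Big(\frac12-\lambda\Big)=\frac{(k+3)\lambda}2.\tag{8}$$
This is at most $k\lambda+\delta$ unless $k=2$ and $s>\lambda/2$.

It remains to treat $k=2$, $\nu\ge4$ and $\lambda/2<s\le\lambda$. Put $D=d_1+d_2$, so that $y_1+y_2=2\lambda-D/2$.

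*Suppose $D\ge s/3$.* By (7) and (8), the partial sums of $y$ are bounded by those of
$$g=(\lambda,\ \lambda-s/6,\ \delta+s/6,\ s-\lambda/2,\ 0,\dots,0).$$
As $y$ is nonnegative and nonincreasing, summation by parts gives $\|y\|^2\le\langle y,g\rangle$, and hence $\|y\|\le\|g\|$. Since $0<s-\lambda/2\le s/2$,
$$\|g\|^2=2\lambda^2+\delta^2-\frac{5s^2}{18}+\Big(s-\frac\lambda2\Big)^2\le2\lambda^2+\delta^2.$$
So $z=y$ satisfies (B).

*Suppose $D<s/3$.* Set $z_1=z_2=\lambda$ and $z_j=(y_j-s/3)_+$ for $j\ge3$. For $b\in Q(a)$, the mass $t=\sum_{j\ge3}b_j$ is at most $1-s+D\le1-2s/3$. Thus
$$b_1(1-b_1)+b_2(1-b_2)\ge(1-t)-(1-t)^2=t(1-t)\ge\frac{2s}3t.$$
It follows that $P(b)\ge\sum_{j\ge3}b_j(s/3+d_j/2)$, which gives (A).

For (B), it suffices to show $\sum_{j\ge3}z_j\le\delta$. If exactly one of these terms is positive, then (7) bounds it by $\delta+D/2-s/3\le\delta$. If at least two are positive, then (8) bounds their sum by $\lambda/2+D/2-2s/3\le\delta/2$. ∎

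**Lemma 4 (Sharpening).** *For every sample $x$ and every attack,*
$$\|Y^{\rm sh}-\bar Y_{\mathcal H}(x)\|\le\sqrt2\,\beta\min\{1,u(x)/\tau\}.$$

*Proof.* Write $q=\bar Y_{\mathcal H}(x)$, $u=u(x)$ and $\kappa=\beta/\tau$. Note that $\kappa\ge1$ and $\kappa(1-\beta)\ge\beta$. The entries of $v$ sum to $1+\beta$, so every point of $Q(v)$ has the form $v-\beta b$ with $b\in\Delta_c$. In particular, $Q(v)$ has diameter at most $\sqrt2\beta$, and
$$v_j-\beta\le q_j\le v_j\quad\text{for all }j.\tag{9}$$

**Case 1: $u\ge\tau$.** Both $Y^{\rm sh}$ and $q$ lie in $Q(v)$, so the diameter bound proves the claim.

**Case 2: $u<\tau$.** Define
$$t_1=v_1-\beta+\kappa(1-v_2),\qquad t_2=v_2-\beta+\kappa(1-v_1).$$
Then $t_1\ge t_2$. Since $v_1+v_2\le1+\beta$,
$$t_1+t_2=2-2\beta+(\kappa-1)(2-v_1-v_2)\ge(1+\kappa)(1-\beta)\ge1.$$
The algorithm uses $t=\min\{1,t_1\}\in[1/2,1]$. Hence $y=te_1+(1-t)e_2$ lies in $\Delta_c$ and satisfies $y_i\le(t_i)_+$ for $i=1,2$.

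Let $j$ be a class with $q_j=1-u$. Then $v_j>1-\tau\ge\max\{\beta,1/2\}$. Three entries of this size would sum to more than $1+\beta$, so $j\in\{1,2\}$. Let $i$ be the other element of $\{1,2\}$. By (9), $t_i\le q_i+\kappa u$, and therefore $y_i\le q_i+\kappa u$.

Consider the total variation distance
$$V=\sum_l(y_l-q_l)_+=1-\sum_l\min\{y_l,q_l\}.$$
If $y_j\le q_j$, the first expression gives $V=(y_i-q_i)_+\le\kappa u$. Otherwise, the second gives $V\le1-q_j\le\kappa u$. The positive and negative parts of $y-q$ have disjoint supports and each has mass $V$, so $\|y-q\|\le\sqrt2\kappa u$. Projecting $y$ onto $Q(v)$ does not increase its distance to $q\in Q(v)$. ∎

Let $H_2(t)=-t\log t-(1-t)\log(1-t)$ denote the binary entropy.

**Theorem 5.** *Let $\hat Y$ be the output of Algorithm 1 with weight $\gamma$, and put*
$$\mathcal E_\gamma=C\beta\big(\gamma R+(1-\gamma)\sqrt2\,\theta\big).$$
*The following statements hold for all honest predictions and all attacks.*

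1. *At every $w$ with $\max_x\|J(x,w)\|\le C$, we have $\|\nabla F(w)-\nabla\hat F(w)\|\le\mathcal E_\gamma$. In particular, $\|\nabla F(w)\|\le\mathcal E_\gamma$ if $w$ is stationary for $\hat F$.*

2. *For the CEL, $\theta\le F^*/H_2(\beta)$. Consequently,*
$$\mathcal E_0\le\frac{\sqrt2\,C\beta}{H_2(\beta)}F^*\le\frac{\sqrt2\,C\,F^*}{\log(1/\beta)}.$$

3. *Suppose that $w$ is unconstrained, that $\|J\|\le C$ everywhere, and that $\mathcal L(h(x,\cdot),y)$ is $L$-smooth for all $x,y$. Run $T\ge(3L\hat F(w_0)/\varepsilon)^2$ steps of SGD on $\hat F$ with step size $1/(L\sqrt T)$. If $\bar w$ is drawn uniformly from $w_0,\dots,w_{T-1}$, then*
$$\mathbb E\|\nabla F(\bar w)\|^2\le(\sqrt\varepsilon+\mathcal E_\gamma)^2.$$

Part 3 needs no bound on the gradient variance. The initial loss $\hat F(w_0)$ is at most one for the MSE. For the CEL with uniform initial predictions, it equals $F(w_0)=\log c$.

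*Proof.* **Part 1.** Since $z\in Q(p/\alpha)$, the vector $Y^{\rm cen}$ lies in $\Delta_c$, and hence so does $\hat Y(x)$. By (1),
$$Y^{\rm cen}-\bar Y_{\mathcal H}(x)=\beta(\bar Y_{\mathcal B}(x)-z).$$
By (2) and Lemma 3, this has norm at most $\beta R$. Lemmas 2 and 4 now give
$$\|\nabla F(w)-\nabla\hat F(w)\|\le\frac Cn\sum_x\|\hat Y(x)-\bar Y_{\mathcal H}(x)\|\le\mathcal E_\gamma.$$

**Part 2.** The CEL with label $q=\bar Y_{\mathcal H}(x)$ is at least the entropy of $q$. If $u(x)\le1/2$, merging all classes except the leading one shows that this entropy is at least $H_2(u(x))$. If $u(x)>1/2$, it is at least $-\log\max_jq_j\ge\log2$.

The function $H_2$ is concave and increasing on $[0,1/2]$, with $H_2(0)=0$ and $H_2(\tau)=H_2(\beta)$. In both cases the entropy is thus at least $H_2(\beta)\min\{1,u(x)/\tau\}$. Averaging over $x$ gives $F^*\ge H_2(\beta)\theta$. Finally, $H_2(\beta)\ge\beta\log(1/\beta)$.

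**Part 3.** A nonnegative $L$-smooth function $\ell$ satisfies $\|\nabla\ell\|^2\le2L\ell$. The stochastic gradient at $w$ therefore has second moment at most $2L\hat F(w)$. With $\rho=1/(L\sqrt T)$, smoothness gives
$$\mathbb E\hat F(w_{t+1})\le\Big(1+\frac1T\Big)\mathbb E\hat F(w_t)-\rho\,\mathbb E\|\nabla\hat F(w_t)\|^2.$$
Divide by $(1+1/T)^{t+1}$, which is at most $3$, and sum over $t<T$. Since $\hat F\ge0$, we obtain
$$\mathbb E\|\nabla\hat F(\bar w)\|^2\le\frac{3\hat F(w_0)}{\rho T}\le\varepsilon.$$
Part 1 and Minkowski's inequality complete the proof. ∎

**Corollary 6.** *We have $\mathcal E_1^2\le C^2\alpha^2/(1-\alpha)<2C^2\alpha^2$. Moreover, $\gamma=\sqrt2\alpha/(\sqrt2-R)$ lies in $(0,1)$ and gives*
$$\mathcal E_\gamma\le C\min\big\{\sqrt2\,\alpha,\ \beta(\sqrt2\,\theta+4\alpha)\big\}.$$

*Proof.* We first show $R(m)^2\le1-1/m$. This is clear if $s=1/k$. Otherwise $m=k+1-s$. On $s\in[0,1/k]$, the expression in (3) is convex and $1-1/(k+1-s)$ is concave. The inequality holds at both endpoints, so it holds throughout.

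Thus $R^2\le1-\alpha<2(1-\alpha)^2$, which gives the first claim and $\gamma<1$. Using $\theta\le1$,
$$\mathcal E_\gamma\le C\beta\big(\sqrt2-\gamma(\sqrt2-R)\big)=\sqrt2C\alpha.$$
The remaining bound follows from $\gamma R\le\sqrt2\alpha/(\sqrt2-1)\le4\alpha$. ∎

### A.2 Optimality of the Defences

A *server* is now any randomized algorithm that knows $\alpha$, the model and the public data, sees all individual reports, and outputs a parameter $\hat w$. Its running time is unrestricted.

**Theorem 7.** *Fix $N$, $f$, $c$, $n$ and $C>0$, and use the CEL. For each statement below, there are a family of reports and a model with affine logits and $\|J\|\le C$ such that the statement holds for every server.*

1. *For some choice of $\mathcal B$, we have $\mathbb E\|\nabla F(\hat w)\|^2\ge C^2\beta^2R^2$.*

2. *Given $\theta_0\in[0,1/2]$ with $\theta_0n$ an integer, and given $\varepsilon>0$, some choice of $\mathcal B$ has $\theta=\theta_0$, $F^*\le\theta_0H_2(\beta)+\varepsilon$, and*
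$$\mathbb E\|\nabla F(\hat w)\|^2\ge2C^2\beta^2\theta_0^2.$$

3. *There are two choices of $\mathcal B$, with honest objectives $F_0$ and $F_1$, such that the first has $\theta=0$ and*
$$\big(\mathbb E\|\nabla F_0(\hat w)\|^2\big)^{1/2}+\big(\mathbb E\|\nabla F_1(\hat w)\|^2\big)^{1/2}\ge\sqrt2\,C\beta.$$

Parts 1 and 2 match $\mathcal E_1$ and $\mathcal E_0$. Part 2 also shows that the coefficient $\sqrt2C\beta/H_2(\beta)$ in Theorem 5 is optimal. By Part 3, a server that always guarantees error $\sqrt2C\alpha$ has error at least $\sqrt2C(\beta-\alpha)=\sqrt2C\alpha\beta$ on an instance with $\theta=0$. The additive term in Corollary 6 is therefore of the right order.

*Proof.* In each part the reports are fixed, so the law of $\hat w$ does not depend on $\mathcal B$.

**Part 1.** Take $\Phi(x,w)=Cw$ with $w\in\mathbb R^c$, and let each client report the same vector on all samples. Then
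$$\nabla F(w)=C\big(\operatorname{softmax}(Cw)-\bar Y_{\mathcal H}\big).$$
Draw $\mathcal B$ at random, independently of $\hat w$. The mean minimizes expected squared distance, so by (1),
$$\mathbb E\|\nabla F(\hat w)\|^2\ge C^2\,\mathbb E\|\bar Y_{\mathcal H}-\mathbb E\bar Y_{\mathcal H}\|^2=C^2\beta^2\,\mathbb E\|\bar Y_{\mathcal B}-\mathbb E\bar Y_{\mathcal B}\|^2.$$
It suffices to make the last variance equal to $R^2$.

Let $k,s$ be given by (3) with $m=\min\{c,1/\alpha\}$. Form $k$ disjoint groups of $f$ clients, and let group $j$ report $e_j$.

If $s=1/k$, let the other clients report $e_1$, and let $\mathcal B$ be a uniformly random group. The variance is $1-1/k=R^2$.

If $s<1/k$, then $m=k+1-s$ is not an integer, so $m=N/f$ and $c\ge k+1$. Let the remaining $(1-s)f$ clients report $e_{k+1}$. Pick a uniformly random group. With probability $\delta/(1-s)\le1$, let $\mathcal B$ consist of the remaining clients and $sf$ members of that group. Otherwise, let $\mathcal B$ be the whole group. Then
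$$\mathbb E\bar Y_{\mathcal B}=\lambda(e_1+\dots+e_k)+\delta e_{k+1},\qquad\mathbb E\|\bar Y_{\mathcal B}\|^2=1-2s\delta.$$
The variance is $1-2s\delta-k\lambda^2-\delta^2$. This equals $R^2$ by (4), because $k\lambda^2+\delta^2+s\delta=\lambda(k\lambda+\delta)=\lambda$.

**Part 2.** Choose disjoint sample sets $X_+,X_-$ of size $\theta_0n$, and disjoint client sets $A_+,A_-$ of size $f$. Clients in $A_\pm$ report $e_2$ on $X_\pm$. All other reports are $e_1$. Let $F_\pm$ be the honest objective when $\mathcal B=A_\mp$. The honest mean is then $(1-\beta)e_1+\beta e_2$ on $X_\pm$ and $e_1$ elsewhere, so $\theta=\theta_0$ in both cases.

Let $\chi(x)=\pm1$ on $X_\pm$ and $\chi(x)=0$ elsewhere. For scalar $w$ and a large constant $M$, set
$$\Phi(x,w)=Me_1+\chi(x)\,Cw\,\frac{e_2-e_1}{\sqrt2}.$$
By Lemma 2, $F_-'(w)-F_+'(w)=2\sqrt2C\beta\theta_0$ for every $w$. Hence
$$\tfrac12F_+'(\hat w)^2+\tfrac12F_-'(\hat w)^2\ge2C^2\beta^2\theta_0^2,$$
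and one of the two choices has the claimed expected error.

To bound $F^*$, take $w$ with $M-\sqrt2Cw=\log((1-\beta)/\beta)$. As $M\to\infty$, the prediction tends to $(1-\beta)e_1+\beta e_2$ on $X_+$ and to $e_1$ elsewhere. So $F_+(w)=F_-(-w)\to\theta_0H_2(\beta)$, and a large enough $M$ gives the claim.

**Part 3.** Use the model of Part 1. Let $f$ clients always report $e_2$, and let the others always report $e_1$. If the former are byzantine, the honest mean is $e_1$ and $\theta=0$. If $f$ of the latter are byzantine, it is $(1-\beta)e_1+\beta e_2$. The two gradients differ at every $w$ by a vector of norm $\sqrt2C\beta$. Apply Minkowski's inequality. ∎

**Remark 8 (MSE).** Parts 1 and 3 also hold for the MSE, on a restricted parameter domain. Take $h(x,w)=\frac1c\mathbf 1+CUw$, where the columns of $U$ are an orthonormal basis of $\mathbf 1^\perp$ and $w$ ranges over the open set on which $h>0$. Then $\|\nabla F(w)\|=C\|h-\bar Y_{\mathcal H}\|$, and the same proofs apply.

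**Remark 9 (Byzantine majority).** For $1/2\le\alpha<1$, the optimal worst-case floor is exactly $C^2R(\min\{c,1/(1-\alpha)\})^2$. For the upper bound, apply Lemma 3 to the second set in (2) and use its center as the label. For the lower bound, run the construction of Part 1 with $\mathcal H$ in place of $\mathcal B$.

### A.3 Separating Examples

All examples use $c=2$, the CEL and $\Phi(x,w)=Cw$.

**The plain mean.** Let all honest clients report $e_1$ and all byzantine clients report $e_2$. Then $\theta=F^*=0$, and sharpening recovers the honest labels exactly. Vanilla FedDistill is stationary where $h=(1-\alpha,\alpha)$, and there $\|\nabla F\|^2=2C^2\alpha^2$.

**Robust aggregation in the worst case.** A rule whose error is bounded by a multiple of the honest diameter or variance must return the common value of any $N-f$ identical inputs. On the reports of Theorem 7, Part 3, it therefore produces the gradient of $F_0$, whether it is applied to labels or to client gradients. If the honest objective is $F_1$, its squared gradient error is $2C^2\beta^2$ at every $w$. This exceeds the optimal floor by the factor $2/R^2$, which is greater than two for every $c$.

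**Robust aggregation at small ambiguity.** Let $\alpha\le1/3$ and $1\le g\le f$. Suppose that $g$ honest clients always report $e_2$ and the other honest clients always report $e_1$. Then $\theta=g/f$. The honest client gradients have squared diameter $2C^2$ and variance $2C^2\theta\beta(1-\theta\beta)$. Their covariance has rank one, so measuring it by the top eigenvalue changes nothing.

The coefficients of the two criteria in Section 2 are at least $\beta$ and $\beta/(1-\beta)$. The squared errors they certify are thus at least $2C^2\beta^2$ and $2C^2\beta^2\theta$, whereas Theorem 5 certifies $2C^2\beta^2\theta^2$. For $g=1$, the gains are factors of $f^2$ and $f$. This compares the guarantees, and the order can reverse on other instances. If all honest clients report the same uncertain vector, both criteria certify zero error and our bound does not.
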